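\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\EE{{\mathbb E}}
\def\cE{{\mathcal E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\newcommand{\tv}[1]{\left\|#1\right\|_{\rm TV}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{cor}{Corollary}[section]

\title{Sharp grid sizes for Griddy Gibbs sampling in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Griddy Gibbs sampling replaces each conditional distribution of the Gibbs sampler by an approximation built from its values on a grid. Dinh, Rundell and Buzzard proved that, for a fixed target, the invariant measure converges to the target as the approximation improves. They assume no rate of convergence for the chain. Their constant, however, comes from a compactness argument, and does not tell how fine the grid must be when the dimension is large or the chain is slow.

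We answer this question with matching upper and lower bounds. Suppose that the log-density on $\RR^d$ has Hessian bounded by one and that the exact Gibbs sampler relaxes in $\tau$ sweeps. The largest admissible spacing $h$ has order $d^{-1/2}$ if the sampler stays on a fixed grid, $(d\tau)^{-1/4}$ if it interpolates linearly, and $d^{-1/4}$ if it stays on a grid that has been shifted once at random. A fixed grid can slow the chain by a factor $\exp(\Theta(h^2d))$ even for nearly Gaussian log-concave targets, and no algorithm for the gridded distribution avoids this cost. Interpolation of higher order does not remove the dependence on $\tau$. The shifted grid, in contrast, obeys an error bound with a universal constant for every probability density. For smooth targets and warm starts it also retains the speed of the exact sampler, at a spacing within a logarithmic factor of $d^{-1/4}$.
\end{abstract}

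\section{Introduction}

Sampling from a high-dimensional density $\pi$ known up to a constant is a basic task of Bayesian computation. The Gibbs sampler reduces it to a sequence of one-dimensional draws, but outside conjugate models these draws are not available in closed form. Ritter and Tanner \cite{RT} proposed to evaluate each conditional density on a grid, and then either to draw one of the grid points or to draw from an interpolant. The resulting Griddy Gibbs method needs no derivatives and no acceptance step. Its main tuning parameter is the spacing $h$ of the grid.

The method can be made exact by a Metropolis-type correction \cite{T,LLW}, but it is often run without one. Dinh, Rundell and Buzzard \cite{DRB} justified this practice. They showed that the $L^p$ error of the invariant measure is at most $C(\pi)$ times the $L^p$ error of the kernel, without assuming any rate of convergence, and they recommended high-order interpolation for smooth targets. Their argument gives no estimate of $C(\pi)$.

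Other perturbation results do not determine the spacing either. General bounds multiply the one-step error by a mixing time \cite{RS,RSQ}. For certain graphical models its square root suffices \cite{LLS,LSZ}. The bound of O'Cinneide \cite{O} involves no mixing time but grows with the number of states. Walks on fine lattices were analyzed for log-concave densities under Lipschitz conditions in \cite{AK,FKP}, and lattice points of polytopes were treated in \cite{KV}. The sharp rate of the exact Gibbs sampler on smooth log-concave targets was found by Ascolani, Lavenant and Zanella \cite{ALZ}. We know of no earlier matching bounds on the spacing for any version of Griddy Gibbs.

In this paper we obtain such bounds for three versions. Let the Hessian of $\log\pi$ be bounded by one, and let the exact random-scan sampler have a relaxation time of $\tau$ sweeps. Our main results are the following.

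\begin{enumerate}
\item \emph{Fixed grid.} The error is at most $h^2d$. For log-concave targets with condition number $\kappa$, the chain relaxes within $\kappa e^{h^2d}$ sweeps. Conversely, when $h^2d$ is large there are targets with $\kappa$ close to one for which the error is nearly maximal and the chain needs $e^{ch^2d}$ steps. Every algorithm needs $e^{ch^2d}$ evaluations to sample these gridded distributions.
\item \emph{Interpolation.} With linear interpolation the error is at most $Ch^2\sqrt{d\tau}$. When this quantity is large the error can be nearly maximal, for interpolation of any order.
\item \emph{Shifted grid.} If the grid is shifted at random once, before the run, and nothing is interpolated, the error is at most $Ch^2\sqrt d$ whatever the value of $\tau$. This threshold is also sharp. If $h^2+h^4d$ is small compared with $1/\log(d\tau)$, then from a warm start the chain mixes as fast as the exact sampler, up to a constant factor.
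\end{enumerate}

Two of these results reach beyond the class just described. First, the error bound for the shifted grid extends to every probability density. The relative entropy is at most the sum of $d$ one-dimensional squared quadrature errors, averaged under $\pi$. This is an integrated estimate of the kind sought in \cite{DRB}, with a universal constant in place of $C(\pi)$. Second, bounds on higher derivatives do not make a fixed grid safe. With $k$ bounded derivatives the chain may still need $\exp(ch^{2k-2}d)$ steps.

Several of our tools are borrowed. Random shifts come from numerical integration \cite{CP}, and the near-uniformity of fractional parts is classical \cite{E}. We use the perturbation argument of Holley and Stroock \cite{HS}, a test function of Donsker and Varadhan \cite{DV}, weak Poincar\'e inequalities \cite{RW}, and a transport map modeled on that of Kim and Milman \cite{KM}. The query bound hides a random direction, as is usual in oracle complexity \cite{NY}. Gaussians with a small oscillating perturbation were used for the Langevin algorithm in \cite{CLA}. The main new steps are the comparison measure in Theorem~\ref{Tent}, the moment bound in Lemma~\ref{Lsmooth}, and the constructions in Theorems~\ref{Talias} and~\ref{Tdrift}.

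Section 2 defines the samplers. Section 3 proves the upper bounds for a fixed grid, with and without interpolation. Section 4 treats the shifted grid, and Section 5 extends its error bound to arbitrary densities. Section 6 contains the examples that establish sharpness.

\section{Mathematical framework}

Let $\pi=e^{-U}$ be a probability density on $\RR^d$. We identify densities with the measures they define. The samplers need $U$ only up to an additive constant. Except in Section 5, we assume
\begin{equation}\label{S}
U\in C^2(\RR^d),\qquad \|\nabla^2U(x)\|\le1\quad\text{for all }x,
\end{equation}
in operator norm. A bound $L$ in place of $1$ amounts to replacing $h$ by $h\sqrt L$. Convexity is not assumed unless stated. We write $\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise. Finally, $\omega=(6.283\ldots)/h$ is the frequency for which $\cos\omega t$ has period $h$.

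\subsection{Gibbs transition}

Let $\mu$ be a probability measure on $\RR^d$, and let $P_if=\EE_\mu[f\mid x_{-i}]$, where $x_{-i}$ omits the $i$th coordinate. The random-scan Gibbs sampler has kernel $d^{-1}\sum_iP_i$, and $d$ steps make one sweep. Let $\tau(\mu)$ and $\tau_{\rm ent}(\mu)$ be the best constants in
\begin{align*}
\Var_\mu f&\le\tau(\mu)\,\cE_\mu(f),\qquad \cE_\mu(f)=\sum_i\int(f-P_if)^2\,d\mu,\\
\Ent_\mu f&\le\tau_{\rm ent}(\mu)\sum_i\int f\log\frac f{P_if}\,d\mu\qquad(f\ge0).
\end{align*}
The spectral gap of the sampler is $1/(d\tau(\mu))$, and each step multiplies the relative entropy with respect to $\mu$ by at most $1-1/(d\tau_{\rm ent}(\mu))$. It is standard that $1\le\tau(\mu)\le\tau_{\rm ent}(\mu)$, and that the value of $\tau$ for a product measure is the largest of the values for its factors. We abbreviate $\tau(\pi)$ to $\tau$.

We will use the variational formulas
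\begin{equation}\label{var}
\begin{split}
\int(f-P_if)^2d\mu&=\inf_g\int(f-g)^2d\mu,\\
\int f\log\frac f{P_if}\,d\mu&=\inf_g\int\Big(f\log\frac fg-f+g\Big)d\mu,
\end{split}
\end{equation}
where $g$ ranges over functions of $x_{-i}$. With constant $g$ they give $\Var_\mu f$ and $\Ent_\mu f$. The integrands on the right are nonnegative. Hence, if $\log(d\nu/d\mu)$ has oscillation at most $a$, passing from $\mu$ to $\nu$ multiplies $\tau$ and $\tau_{\rm ent}$ by at most $e^a$. This is the Holley--Stroock argument.

\subsection{Properties of smooth targets}

We need the following case of the entropy inequality of \cite{ALZ}.

\begin{thm}[\cite{ALZ}]\label{TALZ}
If $\mu\propto e^{-V}$ on $\RR^d$ and $mI\preceq\nabla^2V\preceq LI$ with $m>0$, then $\tau_{\rm ent}(\mu)\le L/m$.
\end{thm}

The next lemma is also known \cite{N}. We include its short proof.

\begin{lem}\label{Lgrad}
Under \eqref{S}, $\int|\nabla U|^2d\pi\le d$, and $\int e^{a|\nabla U|^2/4}d\pi\le2^{ad/2}$ for $0\le a\le1$.
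\end{lem}

\begin{proof}
Integrating $e^{-U(x-v)}\ge e^{-U(x)+\langle v,\nabla U(x)\rangle-|v|^2/2}$ gives $\int e^{\langle v,\nabla U\rangle}d\pi\le e^{|v|^2/2}$. Averaging over $\pm v$ and letting $v\to0$ proves the first claim. Averaging over $v\sim N(0,I/2)$ proves the second for $a=1$, and Jensen's inequality gives the rest.
\end{proof}

\subsection{Three Griddy Gibbs samplers}

For $\theta\in[0,h)^d$ let $\Lambda_\theta=\theta+h\ZZ^d$, and define
\[
\rho(\theta)=h^d\sum_{z\in\Lambda_\theta}\pi(z),\qquad \pi_\theta(z)=\frac{h^d\pi(z)}{\rho(\theta)}\quad(z\in\Lambda_\theta).
\]
Each sampler chooses a coordinate uniformly and evaluates its conditional density on a grid of spacing $h$.

The \emph{fixed-grid sampler} draws a grid point with probability proportional to these values. Its kernel $K_\theta$ is the Gibbs kernel of $\pi_\theta$, so $\pi_\theta$ is its invariant measure. The \emph{shifted sampler} draws $\Theta$ uniformly from $[0,h)^d$ once and then runs $K_\Theta$. Its limiting law is $\pi^{\rm sh}=\EE\,\pi_\Theta$. The \emph{interpolated sampler} draws from the normalized piecewise linear interpolant of the conditional density at the nodes $h\ZZ$. Its state is not confined to a grid, and we write $Q=d^{-1}\sum_iQ_i$ for its kernel.

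Since $\pi_\theta$ is discrete, we compare it with a rounded exact sample. Draw $X\sim\pi$ and round each coordinate independently to one of the two adjacent grid values, with the probabilities that preserve its mean. Let $\bar\pi_\theta$ be the resulting law on $\Lambda_\theta$. Throughout, $\xi$ denotes a vector of independent coordinates with density $(1-|t|)_+$. Then
\begin{equation}\label{round}
\bar\pi_\theta(z)=h^d\tilde\pi(z)=h^d\pi(z)e^{G(z)},
\end{equation}
where $\tilde\pi(z)=\EE\,\pi(z-h\xi)$ and $G=\log(\tilde\pi/\pi)$. We have $\EE\xi_1^2=1/6$ and $\EE e^{a\xi_1}\le e^{a^2/12}$. Taylor's formula and Jensen's inequality therefore give
\begin{equation}\label{G}
-\frac{h^2d}{12}\le G(z)\le\frac{h^2d}2+\frac{h^2|\nabla U(z)|^2}{12}.
\end{equation}
The lower bound shows that $\rho(\theta)$ is finite and that $\pi$ is integrable on every coordinate line. Applied in one dimension, it shows that the conditional densities are summable on the grid. All three samplers are thus well defined. Table~\ref{tab} summarizes what we prove about them.

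\begin{table}[h]
\centering
\begin{tabular}{llll}
Sampler & Error & Upper bound & Critical spacing\\ \hline
Fixed grid & $\tv{\pi_\theta-\bar\pi_\theta}$ & $h^2d$ & $d^{-1/2}$\\
Interpolated & $\tv{\eta-\pi}$, $\eta Q=\eta$ & $Ch^2\sqrt{d\tau}$ & $(d\tau)^{-1/4}$\\
Shifted grid & $\tv{\pi^{\rm sh}-\pi}$ & $h^2\sqrt d/12$ & $d^{-1/4}$
\end{tabular}
\caption{\footnotesize Worst-case behavior under \eqref{S}. For large $d$ and $\tau$, a large constant multiple of the critical spacing allows an error close to one.}
\label{tab}
\end{table}

\section{Accuracy and convergence on a fixed grid}

We begin with the sampler that stays on the grid. Its accuracy follows directly from \eqref{G}. To bound its rate of convergence, we represent $\pi_\theta$ by the cell probabilities of a continuous measure that is uniformly comparable to a log-concave one. We then turn to the interpolated sampler.

\subsection{Sampling on the grid}

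\begin{thm}(Error on a fixed grid)\label{Tfixed}
Under \eqref{S}, $\tv{\pi_\theta-\bar\pi_\theta}\le h^2d$ for all $\theta$ and all $h\le1$.
\end{thm}

\begin{proof}
Put $G_1=G+h^2d/12$, which is nonnegative. By \eqref{round}, $\pi_\theta$ is proportional to $\bar\pi_\theta e^{-G_1}$, a measure of mass at most one. Hence $\pi_\theta\ge\bar\pi_\theta e^{-G_1}$, and the distance is at most $\int G_1\,d\bar\pi_\theta$. Rounding moves a point by at most $h\sqrt d$, so Lemma~\ref{Lgrad} gives $\int|\nabla U|^2d\bar\pi_\theta\le4d$. By \eqref{G}, $\int G_1\,d\bar\pi_\theta\le(\frac1{12}+\frac12+\frac13)h^2d$.
\end{proof}

The function $G$ is unbounded, so the Holley--Stroock argument cannot be applied to $\pi_\theta$ and $\bar\pi_\theta$. We get around this by averaging $1/\pi$ instead of $\pi$.

\begin{thm}(Entropy contraction on a fixed grid)\label{Tent}
Suppose that $\kappa^{-1}I\preceq\nabla^2U\preceq I$. Then for every $h>0$ and every $\theta$,
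\[
\tau_{\rm ent}(\pi_\theta)\le\kappa\,e^{h^2d}.
\]
\end{thm}

\begin{proof}
Let $u$ be uniform on $[-h/2,h/2]^d$, and define $V(y)=\log\EE e^{U(y+u)}$. With a star denoting the law of $u$ tilted by $e^{U(y+u)}$,
\[
\nabla^2V(y)=\EE^*\nabla^2U(y+u)+\Cov^*\big(\nabla U(y+u)\big).
\]
Since $|\nabla U(y+u)-\nabla U(y)|^2\le h^2d/4$, this matrix lies between $\kappa^{-1}I$ and $(1+h^2d/4)I$. By Theorem~\ref{TALZ}, the measure $\mu\propto e^{-V}$ has $\tau_{\rm ent}(\mu)\le\kappa(1+h^2d/4)$.

For $y\in\RR^d$, let $z=z(y)$ be the nearest point of $\Lambda_\theta$, and let $b=\nabla U(z)$. Set
\[
V_1(y)=U(z)+\langle b,y-z\rangle+\log\EE e^{\langle b,u\rangle},\qquad \nu\propto e^{-V_1}.
\]
The integral of $e^{-V_1}$ over the cell of $z$ equals $h^de^{-U(z)}$, because $u$ is symmetric. Thus $z(y)$ has law $\pi_\theta$ under $\nu$. Each coordinate of $y-z+u$ is at most $h$ in absolute value, so
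\[
0\le U(y+u)-U(z)-\langle b,y-z+u\rangle\le h^2d/2.
\]
It follows that $0\le V-V_1\le h^2d/2$ everywhere. The Holley--Stroock argument gives $\tau_{\rm ent}(\nu)\le e^{h^2d/2}\tau_{\rm ent}(\mu)\le\kappa e^{h^2d}$.

Finally, given $f\ge0$ on $\Lambda_\theta$, apply the inequality for $\nu$ to $f(z(y))$. Its left side is $\Ent_{\pi_\theta}f$. Restricting $g$ in \eqref{var} to functions of $z_{-i}$ can only increase its right side, and produces the corresponding expression for $\pi_\theta$.
\end{proof}

\subsection{Sampling from the interpolant}

The interpolated chain need not be reversible, and its invariant measure has no explicit formula. The following bound has the square-root form found for graphical models in \cite{LLS,LSZ}.

\begin{thm}(Error with linear interpolation)\label{Tinterp}
Assume \eqref{S} and $h\le1/2$. Every invariant probability measure $\eta$ of $Q$ satisfies $\tv{\eta-\pi}\le Ch^2\sqrt{d\tau}$.
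\end{thm}

\begin{proof}
Let $p=e^{-V}$ be a conditional density, so that $|V''|\le1$. Its interpolant at $t$ is $\EE\,p(t+\zeta)$, where $\zeta$ is centered and takes two values a distance $h$ apart. Write the interpolant as $wp$. Jensen's inequality and Hoeffding's lemma give
\[
-h^2/2\le\log w\le h^2/2+h^2(V')^2/8.
\]
Hence $|w-1|\le Ch^2(1+(V')^2)e^{(V')^2/32}$. By Lemma~\ref{Lgrad} in one dimension, the $\chi^2$-divergence $\Var_p(w)/(\int wp)^2$ is at most $Ch^4$. Therefore $\KL(Q_i(x,\cdot)\,\|\,P_i(x,\cdot))\le Ch^4$ for all $x$ and $i$.

The law of the chain has a density once every coordinate has been updated, so $\eta\ll\pi$. Put $f=(d\eta/d\pi)^{1/2}$ and $u=\min(f,M)+\delta$, where $M,\delta>0$. The variational inequality for relative entropy gives $Q_i\log u\le\log P_iu+Ch^4$. Using $\eta Q=\eta$, we obtain
\[
\sum_i\int\Big(1-\frac{P_iu}u\Big)d\eta\le\sum_i\int(\log u-\log P_iu)\,d\eta\le Ch^4d.
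\]
Splitting the integral according to whether $f\le M$, we also have
\[
\int\frac{P_iu}u\,d\eta\le\int f(P_if+\delta)\,d\pi+\eta(f>M).
\]
Letting $M\to\infty$ and $\delta\to0$ yields $\cE_\pi(f)=\sum_i(1-\int fP_if\,d\pi)\le Ch^4d$. We conclude that
\[
\tv{\eta-\pi}^2\le1-\Big(\int f\,d\pi\Big)^2=\Var_\pi f\le Ch^4d\tau.\qedhere
\]
\end{proof}

\section{Accuracy and convergence on a randomly shifted grid}

The outline of this section is as follows. Lemma~\ref{Lround} shows that $\bar\pi_\theta$ inherits the relaxation time of $\pi$ for every $\theta$. By \eqref{round}, what remains is to control $G$. A random shift turns lattice sums into integrals:
\begin{equation}\label{avg}
\EE\sum_{z\in\Lambda_\Theta}h^dF(z)=\int F(x)\,dx\qquad(F\ge0).
\end{equation}
We therefore need $G$ only at typical points. Lemma~\ref{Lsmooth} shows that its fluctuations there have size $h^2\sqrt d$, although \eqref{G} allows values of size $h^2d$.

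\subsection{Some supporting lemmas}

\begin{lem}\label{Lround}
For every $\theta$ and $h$, $\tau(\bar\pi_\theta)\le2\tau$.
\end{lem}

\begin{proof}
Let $Z$ be the rounding of $X\sim\pi$. Given $f$, put $F(X)=\EE[f(Z)\mid X]$ and $g_i=\EE[f(Z)\mid Z_{-i}]$. The coordinates of $Z$ are independent given $X$, so the Efron--Stein inequality gives
\[
\EE\Var(f(Z)\mid X)\le\sum_i\EE(f(Z)-g_i)^2=\cE_{\bar\pi_\theta}(f).
\]
Moreover, $\EE[g_i\mid X]$ depends only on $X_{-i}$. By \eqref{var} and Jensen's inequality, $\cE_\pi(F)\le\cE_{\bar\pi_\theta}(f)$. Adding the two parts of the variance, we get $\Var f(Z)\le(1+\tau)\cE_{\bar\pi_\theta}(f)$.
\end{proof}

The next lemma is the central estimate of this section. It uses no concentration or mixing property of $\pi$.

\begin{lem}\label{Lsmooth}
Under \eqref{S}, for all real $\lambda$ with $1\le|\lambda|\le c/h^2$,
\[
\int e^{\lambda G}\,d\tilde\pi\le\exp(C\lambda^2h^4d).
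\]
\end{lem}

\begin{proof}
We take $c\le1/16$, so that $h^2\le1/16$. We first construct a map close to the identity that carries $\pi$ to $\tilde\pi$. For $0\le s\le1$, define
\[
p_s(z)=\EE\,\pi(z-sh\xi),\qquad v_s(z)=h\,\frac{\EE[\xi\,\pi(z-sh\xi)]}{p_s(z)}.
\]
Then $p_0=\pi$, $p_1=\tilde\pi$, and differentiation gives $\partial_sp_s+\operatorname{div}(p_sv_s)=0$.

Fix $s$ and $z$. For $0\le\beta\le1$, let $\nu_\beta$ be the law of $\xi$ tilted by $e^{-\beta U(z-sh\xi)}$. The function $-\log(1-|t|)-t^2/2$ is convex on $(-1,1)$, so $\nu_\beta$ is $(1-h^2)$-strongly log-concave. By the Brascamp--Lieb inequality \cite{BL}, an $\ell$-Lipschitz function has variance at most $\ell^2/(1-h^2)\le2\ell^2$ under $\nu_\beta$. For unit vectors $a$ and $b$,
\begin{align*}
\langle a,\nabla v_s(z)b\rangle&=-h\Cov_{\nu_1}\big(\langle a,\xi\rangle,\langle b,\nabla U(z-sh\xi)\rangle\big),\\
\langle a,v_s(z)\rangle&=-h\int_0^1\Cov_{\nu_\beta}\big(\langle a,\xi\rangle,U(z-sh\xi)\big)\,d\beta.
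\end{align*}
As functions of $\xi\in[-1,1]^d$, the second arguments of these covariances have Lipschitz constants at most $h$ and $h(|\nabla U(z)|+\sqrt d)$. Hence
\[
\|\nabla v_s\|\le2h^2,\qquad |v_s|\le2h^2(|\nabla U|+\sqrt d).
\]
Let $x\mapsto x+w(x)$ be the time-one flow of $v_s$. It is a $C^1$ diffeomorphism, and by the continuity equation it carries $\pi$ to $\tilde\pi$. Gronwall's inequality gives
\begin{equation}\label{w}
\|\nabla w\|\le4h^2,\qquad |w|\le6h^2(|\nabla U|+\sqrt d).
\end{equation}

We now stretch this map. For $|t|\le1/(8h^2)$ we have $\|t\nabla w\|\le1/2$, so $x\mapsto x+tw(x)$ is again a diffeomorphism of $\RR^d$. Put
\[
J_t(x)=U(x+tw(x))-U(x)-\log\det(I+t\nabla w(x)).
\]
The change of variables formula gives
\begin{equation}\label{J}
\int e^{-J_t}d\pi=1,\qquad G(x+w(x))=J_1(x).
\end{equation}
Let $A=\langle\nabla U,w\rangle-\operatorname{div}w$. Recall that $|\log\det(I+M)-\operatorname{tr}M|\le d\|M\|^2$ when $\|M\|\le1/2$. Together with \eqref{S} and \eqref{w}, this gives
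\[
|J_t-tA|\le t^2B,\qquad B=Ch^4(|\nabla U|^2+d).
\]
Taking $t=1$ and $t=-2\lambda$, we find $2\lambda J_1\le-J_{-2\lambda}+6\lambda^2B$. By \eqref{J} and the Cauchy--Schwarz inequality,
\[
\int e^{\lambda G}d\tilde\pi=\int e^{\lambda J_1}d\pi\le\Big(\int e^{6\lambda^2B}d\pi\Big)^{1/2}.
\]
Since $\lambda^2h^4\le c^2$, Lemma~\ref{Lgrad} applies when $c$ is small enough and completes the proof.
\end{proof}

\subsection{Convergence results}

The first result shows that a single shift is likely to be accurate, so there is no need to average over runs.

\begin{thm}(Error on a shifted grid)\label{Tshift}
Under \eqref{S}, $\EE\tv{\pi_\Theta-\bar\pi_\Theta}\le Ch^2\sqrt d$.
\end{thm}

\begin{proof}
We may assume that $h$ is small. Normalizing a finite measure at most doubles its $\ell^1$-distance from a probability measure, so
\[
\tv{\pi_\theta-\bar\pi_\theta}\le\sum_{z\in\Lambda_\theta}h^d|\pi(z)-\tilde\pi(z)|.
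\]
By \eqref{avg}, the right side has mean $\|\pi-\tilde\pi\|_1$. Lemma~\ref{Lsmooth} with $\lambda=1$ and Jensen's inequality give $\KL(\tilde\pi\|\pi)=\int G\,d\tilde\pi\le Ch^4d$. Now apply Pinsker's inequality.
\end{proof}

\begin{thm}(Mixing on a shifted grid)\label{Tmix}
Assume \eqref{S} and $\tau<\infty$. There is a function $\Delta\ge0$ with
\[
\EE\,\Delta(\Theta)\le C\sqrt{d\tau}\,\exp\Big(-\frac c{h^2+h^4d}\Big)
\]
such that, for all $\theta$, all initial laws $\mu\le M\pi_\theta$, and all $n\ge0$,
\[
\tv{\mu K_\theta^n-\pi_\theta}\le M\big(e^{-n/(30d\tau)}+\Delta(\theta)\big).
\]
\end{thm}

\begin{proof}
Let $E=\{|G|>1\}$, and define
\[
b(\theta)=\sum_{z\in\Lambda_\theta\cap E}h^d\big(\pi(z)+\tilde\pi(z)\big),\qquad\Delta=6\sqrt{d\tau b}.
\]
By \eqref{avg}, $\EE b(\Theta)=\pi(E)+\tilde\pi(E)\le2$. Let $\lambda=c_1/(h^2+h^4d)$ with a small absolute constant $c_1$. If $\lambda\ge1$, Lemma~\ref{Lsmooth} gives
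\[
\EE b(\Theta)\le2\int_Ee^{|G|}d\tilde\pi\le2e^{1-\lambda}\int e^{\lambda|G|}d\tilde\pi\le4e^{1-\lambda/2}.
\]
The final bound holds trivially if $\lambda<1$. This proves the estimate for $\EE\Delta(\Theta)$.

Fix $\theta$. We may assume $b\le1/2$, since otherwise $\Delta>1$. Off $E$, the measures $\rho\pi_\theta$ and $\bar\pi_\theta$ agree within a factor $e$. In particular $\rho\ge1/(2e)$. For $0\le f\le1$, the variational formulas give
\[
\rho\Var_{\pi_\theta}f\le e\Var_{\bar\pi_\theta}f+b,\qquad
\cE_{\bar\pi_\theta}(f)\le e\rho\,\cE_{\pi_\theta}(f)+db.
\]
Combining these with Lemma~\ref{Lround}, we obtain the weak Poincar\'e inequality
\begin{equation}\label{weak}
\Var_{\pi_\theta}f\le15\tau\,\cE_{\pi_\theta}(f)+\Delta^2.
\end{equation}

Let $f_n=K_\theta^n(M^{-1}d\mu/d\pi_\theta)$, which takes values in $[0,1]$, and let $v_n=\Var_{\pi_\theta}f_n$. Since $K_\theta$ is an average of orthogonal projections, $K_\theta^2\preceq K_\theta$. By \eqref{weak},
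\[
v_{n+1}\le v_n-\frac{\cE_{\pi_\theta}(f_n)}d\le v_n-\frac{v_n-\Delta^2}{15d\tau}.
\]
Thus $v_n\le e^{-n/(15d\tau)}+\Delta^2$. The distance in the statement is at most $M\sqrt{v_n}$.
\end{proof}

\begin{rem}
Let $0<\varepsilon\le1/2$ and $\ell=\log(Md\tau/\varepsilon)$. If $h^2+h^4d\le c/\ell$, then $O(\tau\log(M/\varepsilon))$ sweeps bring the chain within expected distance $\varepsilon$ of $\pi_\Theta$. This is the order that the spectral gap gives for the exact sampler.
\end{rem}

\section{Extension to arbitrary densities}

For the averaged law $\pi^{\rm sh}$, assumption \eqref{S} can be dropped. Let $\pi$ be any probability density. Then $\rho$ is finite almost everywhere by \eqref{avg}. Where $\rho(\theta)=0$, let $\pi_\theta$ be the point mass at $\theta$. For a density $p$ on $\RR$, define the mean squared error of the trapezoidal rule,
\[
\delta_h(p)^2=\frac1h\int_0^h\Big(h\sum_{j\in\ZZ}p(t+jh)-1\Big)^2dt.
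\]

\begin{thm}(Universal $L^2$-estimate)\label{Tuniv}
For every probability density $\pi$ on $\RR^d$, with $X\sim\pi$,
\[
\KL(\pi\,\|\,\pi^{\rm sh})\le\sum_{i=1}^d\EE\big[\delta_h\big(\pi(\cdot\mid X_{-i})\big)^2\big].
\]
\end{thm}

\begin{proof}
Let $Y=X\bmod h$, and let $u$ be the uniform law on $[0,h)$. Given $Y=\theta$, the law of $X$ is $\pi_\theta$. The measure $\pi^{\rm sh}$ has the same conditional laws and makes $Y$ uniform. By the chain rule and the convexity of relative entropy,
\begin{align*}
\KL(\pi\,\|\,\pi^{\rm sh})&=\sum_i\EE\KL\big({\rm Law}(Y_i\mid Y_1,\dots,Y_{i-1})\,\|\,u\big)\\
&\le\sum_i\EE\KL\big({\rm Law}(Y_i\mid X_{-i})\,\|\,u\big).
\end{align*}
If $p=\pi(\cdot\mid X_{-i})$, the last conditional law has density $h\sum_jp(t+jh)$ with respect to $u$. Its relative entropy is at most its $\chi^2$-divergence, which is $\delta_h(p)^2$.
\end{proof}

\begin{cor}\label{Cuniv}
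Suppose that the conditional densities $p_i=\pi(\cdot\mid X_{-i})$ have $k\ge1$ integrable derivatives, with $\EE\|p_i^{(k)}\|_1^2\le B^2$ for each $i$. Then
\[
\tv{\pi^{\rm sh}-\pi}\le\sqrt{2d}\,B\,\omega^{-k}.
\]
In particular, under \eqref{S}, $\tv{\pi^{\rm sh}-\pi}\le h^2\sqrt d/12$.
\end{cor}

\begin{proof}
Let $\hat p$ be the characteristic function of $p$. By Parseval's identity,
\[
\delta_h(p)^2=\sum_{j\ne0}|\hat p(j\omega)|^2\le4\omega^{-2k}\|p^{(k)}\|_1^2.
\]
Theorem~\ref{Tuniv} and Pinsker's inequality give the first claim. Under \eqref{S}, a conditional density $p=e^{-V}$ has $\|p''\|_1\le\int((V')^2+|V''|)p\le2$ by Lemma~\ref{Lgrad}. So we may take $k=B=2$.
\end{proof}

\section{Examples showing that the estimates are sharp}

We give one example for each row of Table~\ref{tab}. All three use the function
\[
r(t)=1-\cos\omega t,
\]
which vanishes on $h\ZZ$ and has mean one over a period.

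\subsection{A nearly Gaussian target that a fixed grid splits in two}

Let $\gamma=N(0,2I)$, whose potential is $|x|^2/4$. We add a perturbation that creates two modes on the lattice $\Lambda_0=h\ZZ^d$ and has almost no effect at typical points of $\RR^d$. Below, $\|D^jW\|$ is the supremum over $x$ of the norm of the $j$th derivative as a multilinear form on Euclidean space.

\begin{thm}(Exponential slowdown on a fixed grid)\label{Talias}
Fix an integer $k\ge2$ and $0<\varepsilon\le1/4$. There are $c,C>0$, depending only on $k$ and $\varepsilon$, with the following property. For all $d$ and $h\le1$ there are functions $W_s$, $s\in\{-1,1\}^d$, with $\|D^jW_s\|\le\varepsilon$ for $2\le j\le k$, such that the targets $\pi\propto\exp(-|x|^2/4-W_s)$ satisfy, with $N=h^{2k-2}d$:
\begin{itemize}
\item[(a)] $\tv{\pi-\gamma}\le Ce^{-cN}$, but $\tv{\pi_0-\bar\pi_0}\ge1-Ce^{-cN}$.
\item[(b)] The spectral gap of $K_0$ is at most $Ce^{-cN}$.
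\item[(c)] Suppose that a randomized algorithm evaluates $W_s$ and any of its derivatives at no more than $q$ adaptively chosen points of $\RR^d$. Then, for some $s$, its output law has total variation distance at least $1-C(q+1)e^{-cN}$ from $\pi_0$.
\end{itemize}
\end{thm}

These targets satisfy \eqref{S} and are log-concave, with condition number at most $(1+2\varepsilon)/(1-2\varepsilon)$. By Theorem~\ref{TALZ}, the exact sampler relaxes within three sweeps. The case $k=2$ shows that the exponent $h^2d$ in Theorem~\ref{Tent} has the right order.

\begin{proof}
\emph{Construction.} Let $\sigma(t)=\sin(t-\omega^{-1}\sin\omega t)$. This function is odd and bounded by one, and equals $\sin t$ on $h\ZZ$. Define
\[
S(x)=\sum_is_i\sigma(x_i),\qquad R(x)=h\Big(1+\sum_ir(x_i)\Big).
\]
Choose a smooth convex function $g$ that vanishes on $(-\infty,1]$ and equals $t-2$ on $[3,\infty)$. Then $(t-2)_+\le g(t)\le(t-1)_+$. Put $F(u,v)=v\,g(u/v)$ for $v>0$.

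Let $\gamma_0$ be the normalized restriction of the density $\gamma$ to $\Lambda_0$. There is an absolute $v_0>0$ with $\EE_{\gamma_0}\sin^2z_1\ge v_0$ for all $h\le1$, because this mean is positive, continuous in $h$, and has a positive limit as $h\to0$. With a constant $c_0\le1/4$ to be chosen, set
\[
\lambda=c_0h^{k-1},\qquad a=\frac{\lambda v_0d}6,\qquad
W_s=-\lambda\big[F(S-a,R)+F(-S-a,R)\big].
\]
Then $W_s$ is smooth, even and nonpositive, and it vanishes where $|S|\le a$.

\emph{Derivatives.} Both $|\sigma'|$ and $h|r'|$ are at most $C\sqrt r$, so
\[
|\nabla S|+|\nabla R|\le C\sqrt{R/h}.
\]
For $j\ge2$, the $j$th derivative of a sum $\sum_i\phi_i(x_i)$ has norm $\max_i|\phi_i^{(j)}(x_i)|$. Hence $\|D^jS\|+\|D^jR\|\le C_jh^{1-j}$. The derivatives of $F$ of order $m\ge1$ are bounded by $C_mv^{1-m}$, since $F$ is homogeneous of degree one and is linear on each side of the cone $1\le u/v\le3$.

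Expand the $j$th derivative of $F(\pm S-a,R)$ by the chain rule, with $j\ge2$. Each term contains one derivative of $F$, of some order $m$, and $m$ derivatives of $S$ or $R$ whose orders sum to $j$. If $m_1$ of these have order one, the term is at most
\[
C_jR^{1-m}(R/h)^{m_1/2}h^{m-j}=C_j(R/h)^{1-m+m_1/2}\,h^{1-j}.
\]
The exponent of $R/h$ is nonpositive, because $m_1\le m$ always and $m_1=0$ when $m=1$. Since $R\ge h$, we get $\|D^jW_s\|\le C_j\lambda h^{1-j}\le C_jc_0$ for $2\le j\le k$. We choose $c_0$ to make these bounds at most $\varepsilon$.

In the rest of the proof we may assume that $\lambda^2d=c_0^2N$ is large, since otherwise the claims hold by enlarging $C$. In particular $a\ge2$.

\emph{Proof of (a).} On the lattice $R=h$, so $-W_s\ge\lambda(S-a-2h)$. The coordinates are independent and symmetric under $\gamma_0$, so
\[
\EE_{\gamma_0}e^{\lambda S}\ge(1+\lambda^2v_0/2)^d\ge e^{\lambda^2v_0d/3}.
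\]
It follows that
\begin{equation}\label{slab}
\pi_0(|S|\le a)\le\frac1{\EE_{\gamma_0}e^{-W_s}}\le Ce^{-\lambda^2v_0d/6}.
\end{equation}

On all of $\RR^d$ we have $1\le e^{-W_s}\le1+e^{\lambda(S-R)}+e^{\lambda(-S-R)}$. Since $\EE_\gamma r(x_1)\ge1/2$, we have $\EE_\gamma e^{-\lambda hr(x_1)}\le1-\lambda h/4$. As $\sigma$ is odd, $r$ is even and $\lambda\le h/4$,
\[
\EE_\gamma e^{\lambda(\pm S-R)}\le\Big(\EE_\gamma\big[\cosh(\lambda\sigma(x_1))\,e^{-\lambda hr(x_1)}\big]\Big)^d
\le e^{d(\lambda^2/2-\lambda h/4)}\le e^{-\lambda^2d/2}.
\]
Thus $\pi\ge\gamma/(1+2e^{-\lambda^2d/2})$, which proves the first bound. A rounded sample from $\gamma$ has independent symmetric coordinates. By Hoeffding's inequality,
\[
\bar\pi_0(|S|>a)\le2e^{-a^2/(2d)}+\tv{\pi-\gamma}\le Ce^{-cN}.
\]
Comparing with \eqref{slab} proves the second bound.

\emph{Proof of (b).} Take $f=\operatorname{sign}S$. By symmetry and \eqref{slab}, $\Var_{\pi_0}f\ge1/2$. Changing one coordinate changes $S$ by at most two, so $P_if=f$ wherever $|S|>2$. Hence $\cE_{\pi_0}(f)/d\le4\pi_0(|S|\le2)$, and \eqref{slab} gives the claim.

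\emph{Proof of (c).} Choose $s$ uniformly. Run the algorithm with the zero function in place of $W_s$. Its query points and its output are then independent of $s$. By Hoeffding's inequality, all of them satisfy $|S|<a$ with probability at least $1-2(q+1)e^{-a^2/(2d)}$. On that event $W_s$ vanishes near every query point, so the run on $W_s$ with the same random seed is identical. For some $s$, the output therefore lies in $\{|S|<a\}$ with at least this probability. Compare once more with \eqref{slab}.
\end{proof}

\subsection{A drift that interpolation cannot remove}

As in \cite{DRB}, we now allow a general approximation scheme. An \emph{interpolation rule} assigns a probability law on $\RR$ to the values of a density on $h\ZZ$, given up to a common factor. Let $q_{m,\beta}$ be the law that it assigns to
\[
p_{m,\beta}(t)\propto\exp\big(-(t-m)^2/8+\beta\sin(t-m)\big),\qquad m\in\RR,\ |\beta|\le1.
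\]
Call the rule \emph{regular} if $q_{m,\beta}$ is weakly continuous in $(m,\beta)$ and, for some constant $A$, all small $h$ and all $m,\beta$,
\begin{equation}\label{reg}
\begin{gathered}
\Big|\int t\,dq_{m,\beta}-\int t\,dp_{m,\beta}\Big|\le Ah^3,\\
\int(t-m)^2dq_{m,\beta}\le A,\qquad\int r\,dq_{m,\beta}\ge\frac1A.
\end{gathered}
\end{equation}
The last condition says that the rule does not stay on the grid.

A continuous rule is regular if it has third-order accuracy on these analytic densities, in the sense that $\int(1+(t-m)^2)|q_{m,\beta}-p_{m,\beta}|\le Ch^3$. Piecewise constant and piecewise linear interpolation are also regular. They draw a grid point and add $h$ times an independent uniform or triangular variable, so $\int r\,dq_{m,\beta}=1$. The other two conditions hold because the trapezoidal rule on $\RR$ has error $O(h^3)$ for functions with three integrable derivatives.

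\begin{thm}(Dependence on the relaxation time)\label{Tdrift}
For each regular rule there are $c,C>0$ such that the following holds for $h\le c$, $d\ge2$ and $T\ge C$. There is a target satisfying \eqref{S}, with $\tau(\pi)\le T$, for which the resulting sampler has an invariant measure $\eta$ with
\[
\tv{\eta-\pi}\ge1-\frac C{h^4dT}-\frac Cd.
\]
For linear interpolation, $\eta$ is the only invariant probability measure.
\end{thm}

\begin{proof}
We start in two dimensions. Put $\alpha=1-4/T$ and
\[
U(x,y)=\frac{x^2+y^2-2\alpha xy}8-\varepsilon h^2r(x)\sin(y-\alpha x).
\]
This satisfies \eqref{S} for a small absolute $\varepsilon>0$. Let $\pi_*\propto e^{-U}$. The quadratic part has condition number at most $T/2$, and the other term has oscillation at most $4\varepsilon h^2$. Theorem~\ref{TALZ} and the Holley--Stroock argument give $\tau(\pi_*)\le T$. Under the Gaussian defined by the quadratic part, $x+y$ is centered with variance $2T$. Therefore
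\begin{equation}\label{pimom}
|\EE_{\pi_*}(x+y)|\le Ch^2\sqrt T,\qquad\EE_{\pi_*}(x+y)^2\le CT.
\end{equation}

The update of $x$ does not see the perturbation, because $r$ vanishes on the grid. It draws from $q_{\alpha y,0}$. The update of $y$ draws from $q_{\alpha x,\,\varepsilon h^2r(x)}$. The mean of $p_{m,\beta}$ is $m+4e^{-2}\beta+O(\beta^2)$. By \eqref{reg}, the new values $x'$ and $y'$ satisfy, uniformly in the state,
\begin{equation}\label{means}
\EE x'=\alpha y+O(h^3),\qquad\EE y'=\alpha x+4e^{-2}\varepsilon h^2r(x)+O(h^3).
\end{equation}
Let $Q_*$ be the random-scan kernel and $H=x^2+y^2$. From \eqref{reg} and \eqref{means},
\[
Q_*H-H\le-\frac{2H}T+Ch^2\sqrt H+A\le-\frac HT+C(1+h^4T).
\]
The kernel is Feller, so the Krylov--Bogolyubov argument gives an invariant probability measure $\eta_*$ with
\begin{equation}\label{etamom}
\EE_{\eta_*}H\le CT(1+h^4T).
\end{equation}
By invariance, $x'$ has the same law as $x$ when the current state has law $\eta_*$, and likewise for $y$. In particular $\EE_{\eta_*}r(x)\ge1/A$. Integrating and adding the two identities in \eqref{means} gives $(1-\alpha)\EE_{\eta_*}(x+y)\ge ch^2$ for small $h$. That is,
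\begin{equation}\label{etamean}
\EE_{\eta_*}(x+y)\ge ch^2T.
\end{equation}

Now let $\pi$ be the product of $n=\lfloor d/2\rfloor$ copies of $\pi_*$, with an extra factor $p_{0,0}$ if $d$ is odd. Then \eqref{S} holds and $\tau(\pi)\le T$. The corresponding product $\eta$ of copies of $\eta_*$, with $q_{0,0}$ if needed, is invariant. Consider the sum of the first $2n$ coordinates. By \eqref{pimom} and \eqref{etamean}, its means under $\eta$ and $\pi$ differ by at least $cnh^2T$ once $T$ is large. By \eqref{pimom} and \eqref{etamom}, both variances are at most $CnT(1+h^4T)$. Chebyshev's inequality gives the stated bound.

For linear interpolation every update has a positive density. The chain is then irreducible, so its invariant probability measure is unique.
\end{proof}

\subsection{The limit of the shifted grid}

\begin{thm}(Sharpness for the shifted grid)\label{Tprod}
For all $d$ and $h\le c$, there is a log-concave target satisfying \eqref{S}, with condition number at most three, such that $\tv{\pi^{\rm sh}-\pi}\ge1-2e^{-ch^4d}$.
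\end{thm}

\begin{proof}
Take $U(x)=\sum_i\big(x_i^2+\omega^{-2}r(x_i)\big)/4$, up to a constant. Its Hessian lies between $I/4$ and $3I/4$. The variables $\cos\omega x_i$ are independent under both $\pi$ and $\pi^{\rm sh}$. Under $\pi^{\rm sh}$ they are centered, since $x\bmod h$ is uniform. Under $\gamma$, the means of $\cos\omega x_i$ and $\cos2\omega x_i$ are at most $e^{-\omega^2}$. Expanding the density of $\pi$ around $\gamma$ therefore gives
\[
\EE_\pi\cos\omega x_i=\frac1{8\omega^2}+O(h^4)\ge ch^2.
\]
Apply Hoeffding's inequality to $\sum_i\cos\omega x_i$ under each measure.
\end{proof}

\section{Conclusion}

For targets with bounded Hessian, we have determined the number of grid points per unit length that Griddy Gibbs sampling requires in the worst case. It has order $d^{1/2}$ on a fixed grid, $(d\tau)^{1/4}$ with linear interpolation, and $d^{1/4}$ on a randomly shifted grid. The estimate of \cite{DRB} assumes no rate of convergence, but the error of an interpolating sampler does depend on that rate, whatever the order of interpolation. One random shift, with no interpolation, removes this dependence for every target. It also avoids the exponential slowdown that a fixed grid can cause, throughout the range $d^{-1/2}\ll h\ll d^{-1/4}$ up to logarithmic factors.

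The results have the following limits. We have treated random scans and untruncated grids, although Theorems~\ref{Tfixed}, \ref{Tshift} and~\ref{Tuniv} do not depend on the scan. Theorem~\ref{Tmix} needs a warm start. The targets of Theorem~\ref{Tdrift} are not log-concave, and we have not determined whether log-concavity improves the threshold for interpolation. For classes with more than two bounded derivatives, Corollary~\ref{Cuniv} and Theorem~\ref{Talias} give bounds that we have not shown to be sharp.

\end{document}
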